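\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\large\scshape\filcenter}{\thesection.}{0.5ex}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5ex}{}[.]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}(\Psi)}
\newcommand{\pd}{p^\dagger}

\title{A short convergence proof for Gauss-Newton methods\\ with neural network coders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoding the solution of a linear inverse problem by a shallow neural network leads to a nonlinear equation for the network parameters. The main theorem of Scherzer, Hofmann and Nashed states that the Gauss-Newton method converges locally and quadratically to a solution at which the parameter derivatives of the network are linearly independent. We prove this from the scalar mean value theorem and the fact that a Gauss-Newton step minimizes the linearized residual. The proof needs no generalized inverse, perturbation lemma or inner product on the data space. Separately, we correct the explicit convergence radius given by these authors, and we show that the independence hypothesis holds almost everywhere for all bounded, monotone, nonconstant analytic activation functions.

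\medskip\noindent
\emph{Mathematics Subject Classification}: 65J22, 65J15.\\
\emph{Keywords}: Gauss-Newton method, inverse problems, neural networks.
\end{abstract}

\section{Introduction}
Our starting point is a \emph{linear operator equation}
\begin{equation}\label{eq:lin}
Fu=y,
\end{equation}
with a bounded and injective operator $F$ from the \emph{image space} $X$ into the \emph{data space} $Y$. The range of $F$ need not be closed. If the solution is sought in the range of a nonlinear \emph{coder} $\Psi$, defined on the \emph{parameter space} $\R^{n_*}$, then \eqref{eq:lin} turns into
\begin{equation}\label{eq:coded}
N(p):=F\Psi(p)=y .
\end{equation}
In Hilbert spaces the \emph{Gauss-Newton method} for \eqref{eq:coded} reads
\begin{equation}\label{eq:GN}
p^{k+1}=p^k-N'(p^k)^\dagger\bigl(N(p^k)-y\bigr),
\end{equation}
where $N'(p^k)^\dagger$ is the Moore-Penrose inverse. The main result of \cite{SHN}, Theorem~3.19, concerns shallow neural network coders. It asserts local quadratic convergence of \eqref{eq:GN} to a solution $\pd$ at which the partial derivatives of $\Psi$ are linearly independent. (All numbers and comments refer to the arXiv version of March 2023.) Two routes to this result are available.
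\begin{itemize}
\item In \cite{SHN} the inverse $\Psi'(p)^\dagger$ is constructed and then estimated by a QR-decomposition, and a Newton-Mysovskii condition is derived from the factorization $N'(p)^\dagger=\Psi'(p)^\dagger F^{-1}$. This factorization is false in general (see Example~\ref{ex}).
\item The simplest earlier proof that we know is the classical one for problems with zero residual (see \cite[Section~10.2]{DS}, \cite[Theorem~2.4.1]{Kel} and, for Hilbert spaces, \cite[Lemmas~1 and 6--8]{Gon}). Applied to \eqref{eq:coded}, it has four steps:
\begin{enumerate}
\item[(a)] verify that $N$ has a locally Lipschitz-continuous Fr\'echet-derivative;
\item[(b)] show by a perturbation lemma that near $\pd$ the operators $N'(p)$ are injective, with uniformly bounded $N'(p)^\dagger$;
\item[(c)] estimate the Taylor remainder by an integral;
\item[(d)] use $N'(p)^\dagger N'(p)=I$ to express the new error through this remainder.
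\end{enumerate}
\end{itemize}
We differentiate the linearization \emph{with respect to its base point} instead. The first order terms cancel, and the scalar mean value theorem gives one inequality, \eqref{eq:key}, which takes the place of (a)--(c). The definition of a minimizer takes the place of (d). No operator is inverted, and injectivity of the derivative is used at the single point $\pd$.

The ideas behind this shortcut have predecessors.
\begin{itemize}
\item Deducing fast convergence from a minimizing property and a linear growth condition is the method of \emph{strong uniqueness} of Cromme \cite{Cro} and Jittorntrum and Osborne \cite{JO}; see also \cite{BF}.
\item Comparing the linearizations at two base points is the idea of Robinson's \emph{point-based approximations} \cite{Rob}.
\end{itemize}
Our contribution is to reduce the theorem of \cite{SHN} to one elementary estimate of this kind. We use no result from any of these works.

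The paper is organized as follows. Section~\ref{sec:res} describes the iteration by linearized residuals. Section~\ref{sec:conv} treats general coders first and neural networks afterwards. The main result is Theorem~\ref{th:main}. Its proof relies only on Definitions~\ref{de:GN} and~\ref{de:net}, and can be read directly after them.

\section{Linearized residuals}\label{sec:res}
All spaces are real, $X$ is a Hilbert space, $Y$ is a normed space, and $|\cdot|$ denotes the Euclidean norm. We write $\Psi'(p)v=\sum_i v_i\,\partial_{p_i}\Psi(p)$ and $N'(p)=F\Psi'(p)$.

\begin{definition}[Gauss-Newton sequence]\label{de:GN}
The \emph{linearized residual} with base point $p$ is
\[
R_p(q):=F\bigl(\Psi(p)+\Psi'(p)(q-p)\bigr)-y,\qquad q\in\R^{n_*}.
\]
We call $(p^k)_{k\ge0}$ a \emph{Gauss-Newton sequence} if each $p^{k+1}$ minimizes $q\mapsto\|R_{p^k}(q)\|$ over $\R^{n_*}$. Its errors with respect to a solution $\pd$ of \eqref{eq:coded} are $e_k:=|p^k-\pd|$.
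\end{definition}

A minimizer always exists, because this is a problem of best approximation from a finite dimensional subspace. The definition covers both iterations that occur in \cite{SHN}.

\begin{remark}[Moore-Penrose iteration]\label{re:MP}
Let $Y$ be a Hilbert space and $A:\R^{n_*}\to Y$ linear. Then $A^\dagger b$ is the minimizer of $v\mapsto\|Av-b\|$ of least norm. Hence \eqref{eq:GN} generates a Gauss-Newton sequence.
\end{remark}

\begin{remark}[Factorized iteration]\label{re:fac}
The estimates in \cite{SHN} are carried out for the iteration
\begin{equation}\label{eq:fac}
p^{k+1}=p^k-\Psi'(p^k)^\dagger F^{-1}\bigl(N(p^k)-y\bigr)
=p^k-\Psi'(p^k)^\dagger\bigl(\Psi(p^k)-\Psi(\pd)\bigr).
\end{equation}
This is \eqref{eq:GN} for $F=I$ and the data $\Psi(\pd)$. Both theorems below therefore apply to \eqref{eq:fac} as well.
\end{remark}

\section{The convergence analysis}\label{sec:conv}

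\subsection{Gauss-Newton method with composed operator}
For general coders, \cite[Theorem~3.6]{SHN} gives an explicit radius of convergence. That statement needs two corrections. We first prove the valid version, which is a classical estimate of Mysovskii type, and then explain the differences.

\begin{theorem}[General coders]\label{th:gen}
Let $Y$ be a Hilbert space, let $F:X\to Y$ be linear, bounded and injective, and let $N(\pd)=y$. Assume that $\Psi$ has a Lipschitz-continuous Fr\'echet-derivative on a neighborhood of a closed ball $B$ with center $\pd$, and that $\Psi'(p)$ is injective for $p\in B$. Then there are constants with
\begin{equation}\label{eq:const}
|v|\le C_I\|N'(p)v\|,\qquad \|N'(p)-N'(q)\|\le C_L|p-q|
\qquad(p,q\in B,\ v\in\R^{n_*}).
\end{equation}
For any such constants and any $p^0\in B$ with $h:=C_IC_Le_0/2<1$, the iterates \eqref{eq:GN} stay in $B$ and satisfy
\[
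e_{k+1}\le\tfrac12C_IC_L\,e_k^2\le h\,e_k .
\]
\end{theorem}
\begin{proof}
The constant $C_L$ exists because $F$ is bounded. The constant $C_I$ exists because $\|N'(p)v\|$ is continuous and positive on the compact set $B\times\{|v|=1\}$.

Let $p=p^k\in B$ with $e_k\le e_0$. The minimal residual $R_p(p^{k+1})$ is orthogonal to the range of $N'(p)$, and $R_p(\pd)=R_p(p^{k+1})+N'(p)(\pd-p^{k+1})$. Thus, by \eqref{eq:const} and Pythagoras' theorem,
\[
\frac{e_{k+1}}{C_I}\le\|R_p(\pd)\|
=\Bigl\|\int_0^1\bigl(N'(p)-N'(p+t(\pd-p))\bigr)(\pd-p)\,dt\Bigr\|
\le\frac{C_L}{2}e_k^2 .
\]
Hence $e_{k+1}\le he_k$ and $p^{k+1}\in B$, and the claim follows by induction.
\end{proof}

For the iteration \eqref{eq:fac} one can take for $C_I$ a bound of $\|\Psi'(p)^\dagger\|$ and for $C_L$ a Lipschitz constant of $\Psi'$. This gives exactly the estimate \cite[(3.22)]{SHN}. However, \cite[Theorem~3.6]{SHN} claims constants independent of $F$ for the iteration \eqref{eq:GN}, and it centers the ball at $p^0$. Neither is possible.

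\begin{example}\label{ex}
Let $n_*=1$, $\pd=0$, $y=0$ and $p^0=r>0$. In both cases below, $\Psi'$ and $(\Psi')^\dagger$ have bounds and Lipschitz constants independent of $r$. So the hypotheses of \cite[Theorem~3.6]{SHN} hold for small $r$.
\begin{enumerate}
\item[(i)] Let $\Psi(p)=(p,p^2)$ on $(-1,1)$, and let $F(a,b)=(b-ra,\,b-2ra)$, which is invertible on $\R^2$. The vectors $N(r)=(0,-r^2)$ and $N'(r)=(r,0)$ are orthogonal. Therefore $N'(r)^\dagger N(r)=0$, and \eqref{eq:GN} stays at $r\ne\pd$ forever. On the other hand,
\[
\Psi'(r)^\dagger F^{-1}N(r)=\frac{r+2r^3}{1+4r^2}\neq0,
\]
so the factorization in \cite[Lemma~3.5]{SHN} fails.
\item[(ii)] Let $F=I$ and $\Psi(p)=p-p^2$ on $(-r^2,\frac14)$, with $r<\frac18$. The domain contains the ball $[0,2r]$ around $p^0$, but it does not contain $p^1=-r^2/(1-2r)$.
\end{enumerate}
Taking the direct sum of $F$ with the identity on $\ell^2$ gives the same examples in infinite dimensions.
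\end{example}

\subsection{Neural networks}
From now on $\Omega=[0,1]^n$ and $X=L^2(\Omega)$.

\begin{definition}[Shallow neural network coder]\label{de:net}
Let $\sigma\in C^1(\R)$ and $n_*=(n+2)J$. For $p=(\alpha_j,w_j,\theta_j)_{j=1}^J\in\R^{n_*}$, with $\alpha_j,\theta_j\in\R$ and $w_j\in\R^n$, we set
\[
\Psi(p)(x):=\psi_x(p):=\sum_{j=1}^J\alpha_j\,\sigma(w_j^Tx+\theta_j),\qquad x\in\Omega .
\]
Derivatives are taken pointwise, so that $(\Psi'(p)v)(x)=\nabla\psi_x(p)^Tv$. We denote by $\D$ the set of all $p$ at which the $n_*$ functions $\partial_{p_i}\Psi(p)$ are linearly independent, that is, at which $\Psi'(p)$ is injective.
\end{definition}

\subsection{Linear independence of the parameter derivatives}
The main theorem assumes $\pd\in\D$, and \cite[Conjecture~3.16]{SHN} postulates that $\D$ is open and dense, which we understand in the parameter space. Our convergence proof does not need this conjecture. The next lemma only serves to show how often the theorem applies.

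For the sigmoid and $\tanh$ more is known: the derivatives are independent whenever no neuron is redundant. This goes back to Fukumizu \cite{Fuk}; see also \cite{BGMP}. Grohs and Tr\"odler \cite{GT} treat deep $\tanh$ networks and deduce local convergence of a projected Gauss-Newton method for point samples. Further activation functions are studied in \cite{Zha}. The proofs in \cite{BGMP,GT} use the complex poles of $\tanh$, whereas the following one uses a real rescaling.

\begin{lemma}\label{le:ind}
Let $\sigma\in C^1(\R)$ be bounded, monotone and nonconstant. Then $\D$ is open and non-empty. If $\sigma$ is also real analytic, then the complement of $\D$ has measure zero.
\end{lemma}
\begin{proof}
The assumptions imply $\sigma'\in L^1(\R)$ and $\sigma(-\infty)\neq\sigma(+\infty)$. We construct a point of $\D$ by adding one neuron at a time. Let $V\subseteq C(\Omega)$ be the finite dimensional span of the derivatives belonging to the neurons chosen so far. We claim that, for some $m\in\mathbb N$, no nontrivial combination of the $n+2$ parameter derivatives of the neuron $1\cdot\sigma(m(x_1-\frac12))$ lies in $V$.

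Suppose not, and write $z=(x_2,\dots,x_n)$. Then for every $m$ the space $V$ contains a function
\[
v_m(x)=a_m\sigma(t)+\ell_m(t,z)\,\sigma'(t),\qquad t=m(x_1-\tfrac12),
\]
where $\ell_m$ is affine and the coefficients of $(a_m,\ell_m)$ form a unit vector. On $\Omega$ we have $|\ell_m(t,z)|\le m+n$, and $\int_0^1|\sigma'(t)|\,dx_1\le\|\sigma'\|_{L^1}/m$. So $(v_m)$ is bounded in $L^1(\Omega)$. Since $\dim V<\infty$, along a subsequence $v_m\to v$ uniformly and $(a_m,\ell_m)\to(a,\ell)\ne0$. Evaluation at $x_1=\frac12+\frac tm$, with $t$ fixed, gives in the limit
\[
a\sigma(t)+\ell(t,z)\,\sigma'(t)=v(\tfrac12,z)\qquad\text{for all }t\in\R,\ z\in[0,1]^{n-1}.
\]
Because $\sigma'$ is integrable, $t\sigma'(t)\to0$ along suitable sequences $t\to+\infty$ and $t\to-\infty$. Hence $a\sigma(+\infty)=v(\frac12,z)=a\sigma(-\infty)$, which forces $a=0$ and $\ell\sigma'=0$. As $\sigma'\neq0$ on some interval, $\ell=0$. This contradiction proves the claim, so $\D\neq\emptyset$.

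A point $p$ belongs to $\D$ if and only if $\det\bigl(\partial_{p_i}\psi_{x^l}(p)\bigr)_{i,l}\neq0$ for some $x^1,\dots,x^{n_*}\in\Omega$. These determinants are continuous in $p$, so $\D$ is open. For analytic $\sigma$ they are analytic on $\R^{n_*}$. One of them does not vanish identically, and hence its zero set has measure zero.
\end{proof}

\begin{remark}
Density can fail without analyticity. Let $\sigma$ be affine on $[-1,1]$. For all $(w_1,\theta_1)$ near $0$, the $n+2$ derivatives belonging to the first neuron are affine functions of $x$, and thus linearly dependent.
\end{remark}

\subsection{Local convergence with coding networks}
We come to the main theorem.

\begin{theorem}[Local quadratic convergence]\label{th:main}
Let $F:L^2(\Omega)\to Y$ be linear, bounded and injective. Let $\sigma$ be twice differentiable, with $\sigma''$ bounded on bounded sets, and let $\pd\in\D$ solve \eqref{eq:coded}. Then there is $\rho>0$ such that every Gauss-Newton sequence with $e_0\le\rho$ stays in $\D$ and satisfies
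\begin{equation}\label{eq:rate}
e_{k+1}\le\frac{e_k^2}{2\rho}\le\frac{e_k}{2}\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
We have $R_{\pd}(q)=F\Psi'(\pd)(q-\pd)$, and $F\Psi'(\pd)$ is injective on the finite dimensional space $\R^{n_*}$. So there is $\mu>0$ with $\|R_{\pd}(q)\|\ge\mu|q-\pd|$ for all $q$.

With $\xi=(x,1)$, the nonzero entries of the Hessian $\nabla^2\psi_x(p)$ are of the form $\xi_i\,\sigma'(w_j^Tx+\theta_j)$ or $\alpha_j\xi_i\xi_l\,\sigma''(w_j^Tx+\theta_j)$. So its norm has a bound $M>0$ for $x\in\Omega$ and $|p-\pd|\le1$. For such $p$ put $p_t=\pd+t(p-\pd)$, $0\le t\le1$. Then, for every $q\in\R^{n_*}$,
\[
\frac{d}{dt}\Bigl(\psi_x(p_t)+\nabla\psi_x(p_t)^T(q-p_t)\Bigr)=(q-p_t)^T\,\nabla^2\psi_x(p_t)\,(p-\pd).
\]
We apply the mean value theorem for each $x$ and use $\|Fu\|\le\|F\|\sup_\Omega|u|$. With $L=M\|F\|$ this gives
\begin{equation}\label{eq:key}
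\|R_p(q)-R_{\pd}(q)\|\le L\,|p-\pd|\,\bigl(|q-\pd|+|p-\pd|\bigr).
\end{equation}

Now let $e_k\le\rho:=\min\{1,\mu/(5L)\}$. The minimality of $p^{k+1}$ and \eqref{eq:key} with $q=\pd$ show that $\|R_{p^k}(p^{k+1})\|\le\|R_{p^k}(\pd)\|\le Le_k^2$. Hence \eqref{eq:key} with $q=p^{k+1}$ yields
\[
5L\rho\,e_{k+1}\le\|R_{\pd}(p^{k+1})\|\le Le_k^2+Le_k(e_{k+1}+e_k)\le2Le_k^2+L\rho\,e_{k+1}.
\]
This is \eqref{eq:rate}. In particular $e_{k+1}\le\rho$, and induction applies. Finally, the bound holds for every minimizer $p^{k+1}$. So the set of minimizers contains no line, and $\Psi'(p^k)$ is injective.
\end{proof}

\begin{remark}
By Remarks~\ref{re:MP} and~\ref{re:fac}, Theorem~\ref{th:main} contains \cite[Theorem~3.19]{SHN} in full, whether the iteration is read as \eqref{eq:GN} or as \eqref{eq:fac}. That theorem asserts convergence for $p^0$ sufficiently close to $\pd$, so Example~\ref{ex} does not affect it. Several of its hypotheses were not needed: the inner product on $Y$, the dense range of $F$, the monotonicity and global bounds for $\sigma$, and the density of $\D$.
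\end{remark}

\subsection*{Conclusion}
Local quadratic convergence of the Gauss-Newton method with a shallow neural network coder follows from the estimate \eqref{eq:key}, used once at the solution and once at the new iterate. For bounded, monotone, nonconstant analytic activation functions, such as the sigmoid, $\tanh$ and $\arctan$, the result holds at almost every parameter vector $\pd$, with no conjecture assumed. The radius of convergence of \eqref{eq:GN} depends in general on the operator $F$.

\begin{thebibliography}{99}
\bibitem{BGMP} I.~Bioli, I.~C.~Gonnella, C.~Marcati and F.~Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
\bibitem{BF} J.~V.~Burke and M.~C.~Ferris. A Gauss-Newton method for convex composite optimization. \emph{Math. Programming} 71 (1995), 179--194.
\bibitem{Cro} L.~Cromme. Strong uniqueness. A far-reaching criterion for the convergence analysis of iterative procedures. \emph{Numer. Math.} 29 (1978), 179--193.
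\bibitem{DS} J.~E.~Dennis and R.~B.~Schnabel. \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}. Prentice-Hall, 1983.
\bibitem{Fuk} K.~Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9 (1996), 871--879.
\bibitem{Gon} M.~L.~N.~Gon\c{c}alves. Local convergence of the Gauss-Newton method for injective-overdetermined systems of equations under a majorant condition. arXiv:1201.1265, 2012.
\bibitem{GT} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem{JO} K.~Jittorntrum and M.~R.~Osborne. Strong uniqueness and second order convergence in nonlinear discrete approximation. \emph{Numer. Math.} 34 (1980), 439--455.
\bibitem{Kel} C.~T.~Kelley. \emph{Iterative Methods for Optimization}. SIAM, 1999.
\bibitem{Rob} S.~M.~Robinson. Newton's method for a class of nonsmooth functions. \emph{Set-Valued Anal.} 2 (1994), 291--305.
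\bibitem{SHN} O.~Scherzer, B.~Hofmann and Z.~Nashed. Newton's methods for solving linear inverse problems with neural network coders. arXiv:2303.14058, March 2023. Journal version: \emph{Sampl. Theory Signal Process. Data Anal.} 21 (2023), article 25.
\bibitem{Zha} L.~Zhang. Linear independence of generalized neurons and related functions. arXiv:2410.03693, 2024.
\end{thebibliography}

\end{document}
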